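# Necessary and sufficient conditions for the nonsmooth Frank–Wolfe algorithm: valleys, upper-$C^1$ functions and prismatoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical Frank–Wolfe algorithm with arbitrary Clarke subgradients approaches stationary points of upper-$C^{1,\alpha}$ functions, yet it fails on some very simple nonsmooth objectives. We locate the boundary between these behaviours for locally Lipschitz, possibly nonconvex, functions of $n\ge2$ variables. Call the algorithm reliable if runs with small stepsizes of large total sum come close to the Clarke-stationary set, uniformly over all runs. We prove that it is reliable on every compact convex set if and only if the objective has no *valley*, a local condition on collinear triples of points. We then prove that the upper-$C^1$ functions form the largest class, closed under addition of $C^1$ functions, for which every run with vanishing nonsummable stepsizes has a stationary cluster point.

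For piecewise smooth objectives and oracles returning limits of gradients, a valley causes failure on some Euclidean ball, from every starting point and for all nonsummable stepsizes. After a linear perturbation, the ball can be replaced by a scaled translate of any compact convex set whose extreme points do not lie in two parallel hyperplanes. On all remaining sets, which include simplices and boxes, the unmodified algorithm is reliable for certain objectives with convex kinks.

**Keywords** Frank–Wolfe Algorithm, Nonsmooth Optimization, Nonconvex Optimization, Upper-$C^1$ Functions.

## 1 Introduction

The Frank–Wolfe (FW) algorithm [9] addresses the problem

$$\min_{x\in X} f(x) \tag{1}$$

by minimizing one linear function per iteration over the compact convex set $X$. Its convergence for smooth objectives is well understood [8, 12], and in the convex case a uniformly continuous gradient suffices [21].

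When $f$ is nonsmooth, the obvious substitute for the gradient is a subgradient. Nesterov [13, Example 1] showed that this already fails for $\max\{x_1,x_2\}$ on a disc. Zhao and Gordon [22] give piecewise linear examples of both failure and success. Most work on nonsmooth problems therefore changes the method, by enriching the subproblem [11, 15, 20], smoothing the objective [18], or accumulating gradients through online learning [3].

Some nonsmooth objectives require no change. Khamaru and Wainwright [10] treat a smooth function minus a convex one; see [14] for the concave case and its relation to $K$-means clustering. De Oliveira [7] covers all upper-$C^{1,\alpha}$ functions with $\alpha\in(0,1]$. These are the minima of compactly parametrized families of functions with $\alpha$-Hölder gradients. To our knowledge, this is the widest nonsmooth class for which the unmodified algorithm has been analyzed.

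The analysis in [7] rests on a one-sided descent inequality, and such inequalities characterize the corresponding function classes [1, 6]. This marks the limit of the proof, but it leaves open the limit of the algorithm. We ask for conditions on a locally Lipschitz function that are *necessary* as well as sufficient for the algorithm to work.

### Contributions and organization

Section 2 introduces valley points. These are noncritical points near which the objective has arbitrarily short V-shaped sections of a fixed steepness. They can occur even when every directional derivative is concave in the direction. We prove three results.

- **A single objective (Section 3).** The FW algorithm is reliable, in the uniform sense of Definition 5, on every compact convex set if and only if $f$ has no valley point (Theorem 8). The valley-free class strictly contains the upper-$C^1$ functions. For general Lipschitz functions, uniformity cannot be dropped from this equivalence.

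- **Classes stable under perturbation (Section 4).** A function is upper-$C^1$ if and only if the algorithm is reliable for all its linear perturbations on all compact convex sets. Equivalently, for every $C^1$ perturbation and every such set, every run with vanishing nonsummable stepsizes has a stationary cluster point (Theorem 9). Thus the convergence theorem of [7] extends to $\alpha=0$, and to no larger class closed under addition of $C^1$ functions.

- **Prescribed stepsizes and feasible sets (Section 5).** The counterexamples behind the first two results use stepsizes and sets adapted to $f$. For piecewise smooth functions, the stepsizes can be prescribed (Theorem 14). After a linear perturbation the shape of the set can be prescribed too, exactly when its extreme points do not lie in two parallel hyperplanes (Theorem 16). Among the exceptions, products of simplices and intervals tolerate all finite separable convex terms added to a $C^1$ function (Corollary 17).

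Two auxiliary arguments are deferred to the Appendix.

### Notation

Throughout, $n\ge2$, the set $\mathfrak O\subset\mathbb R^n$ is open, and $f:\mathfrak O\to\mathbb R$ is locally Lipschitz. A *feasible set* is a nonempty compact convex set $X\subset\mathfrak O$, and $D$ denotes its diameter. We write $\mathbb B(x,r)$ for the closed Euclidean ball, $\operatorname{co}$ for the convex hull, and

$$M_X(g):=\arg\min_{z\in X}\langle g,z\rangle .$$

The map $M_X$ is upper semicontinuous. A *tilt* of $f$ is a function $f+\langle c,\cdot\rangle$ with $c\in\mathbb R^n$.

## 2 Main definitions, stationarity and valleys

Let $\partial_Bf(x)$ be the set of limits of gradients of $f$ at differentiability points tending to $x$. The Clarke subdifferential is $\partial f(x)=\operatorname{co}\partial_Bf(x)$. We use the following facts from [4, Chapter 2].

- The map $\partial f$ is locally bounded, has closed graph, and has nonempty compact convex values.
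- For every $d$, we have $\max_{g\in\partial f(x)}\langle g,d\rangle=\limsup_{q\to x,\,s\downarrow0}\,[f(q+sd)-f(q)]/s$.
- If $h$ is $C^1$, then $\partial(f+h)=\partial f+\nabla h$.
- (Mean value theorem.) If $x\neq y$ and $[x,y]\subset\mathfrak O$, then $f(y)-f(x)=\langle g,y-x\rangle$ for a subgradient $g$ at a point of the open segment.

A point $x\in X$ is *stationary* for (1), in the sense of Clarke, if $x\in M_X(g)$ for some $g\in\partial f(x)$. The stationary set $S$ is the zero set of the lower semicontinuous function

$$\Theta(x):=\min_{g\in\partial f(x)}\ \max_{z\in X}\ \langle g,x-z\rangle\ \ge 0 .$$

It is compact and contains the minimizers of (1). An interior point $x$ of $X$ is stationary exactly when $0\in\partial f(x)$.

▶ **Definition 1** (Upper-$C^1$ functions [19]). *The function $f$ is upper-$C^1$ if, near each point, $f(x)=\min_{\omega\in\Omega}F(x,\omega)$ with $\Omega$ compact and with $F$ and $\nabla_xF$ jointly continuous.*

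Daniilidis and Georgiev [5] proved that a locally Lipschitz $f$ is upper-$C^1$ if and only if $-f$ is approximately convex. In terms of difference quotients, this means that for every $\bar x\in\mathfrak O$ and $\varepsilon>0$,

$$\frac{f(q-su)-f(q)}{s}+\frac{f(q+tu)-f(q)}{t}\le\varepsilon \tag{2}$$

whenever $\|u\|=1$, $s,t>0$, and $[q-su,q+tu]$ lies in a sufficiently small neighborhood of $\bar x$. The condition relevant to the FW algorithm involves the minimum of these two quotients in place of their sum.

▶ **Definition 2** (Valley points). *A segment $[q-su,q+tu]\subset\mathfrak O$, with $\|u\|=1$ and $s,t>0$, is an $\varepsilon$-dip if*

$$f(q-su)\ge f(q)+\varepsilon s\qquad\text{and}\qquad f(q+tu)\ge f(q)+\varepsilon t .$$

*A point $\bar x$ is a valley point if $0\notin\partial f(\bar x)$ and, for some $\varepsilon>0$, every neighborhood of $\bar x$ contains an $\varepsilon$-dip.*

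We record two facts for later use. If $0\notin\partial f(\bar x)$, separation and the closed graph property give an open ball $V\subset\mathfrak O$ centered at $\bar x$, a unit vector $w$ and constants $0<\mu\le L$ such that

$$\|g\|\le L\quad\text{and}\quad\langle g,w\rangle\ge\mu\qquad\text{for all }x\in V,\ g\in\partial f(x). \tag{3}$$

On $V$, the function $f$ is then $L$-Lipschitz and increases at rate at least $\mu$ along $w$.

If $\bar x$ is a valley point, there are in addition a unit vector $u$, constants $\varepsilon,\kappa>0$, points $q_j\to\bar x$ and positive numbers $s_j,t_j\to0$ such that

$$f(q_j-s_jv)\ge f(q_j)+\varepsilon s_j,\qquad f(q_j+t_jv)\ge f(q_j)+\varepsilon t_j\qquad\text{whenever }\|v-u\|\le\kappa, \tag{4}$$

with all these points in $V$. To see this, take $2\varepsilon$-dips shrinking to $\bar x$ whose directions converge to $u$, put $\kappa=\varepsilon/(2L)$, and discard finitely many terms.

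▶ **Proposition 3.** *The function $f$ is upper-$C^1$ if and only if no tilt of $f$ has a valley point.*

**Proof.** Tilting does not change the left side of (2), which is at least $2\varepsilon'$ on an $\varepsilon'$-dip. This proves the "only if" part.

Suppose that (2) fails at $\bar x$. Along suitable segments shrinking to $\bar x$, the directions converge to some $u$, and the two quotients converge to numbers $m_-,m_+$ with $m_-+m_+>0$. Tilt by $c=\frac12(m_--m_+)u+c'$, where $c'\perp u$ is so large that $0\notin\partial f(\bar x)+c$. Both quotients of the tilted function tend to $\frac12(m_-+m_+)>0$, so $\bar x$ is a valley point of it. ◀

▶ **Example 4.**

(a) Every point of the vertical axis is a valley point of $|x_1|+x_2$. Up to rotation and scaling, this is Nesterov's function.

(b) Let $F$ be upper-$C^1$, and let $\phi$ be nondecreasing and $K$-Lipschitz. An $\varepsilon$-dip of $\phi\circ F$ is an $(\varepsilon/K)$-dip of $F$, so $\phi\circ F$ has no valley point. Such a function need not be upper-$C^1$, as $\max\{x_1,2x_1\}$ shows.

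(c) Valleys need not come from convex kinks. For $j\ge5$ put $o_j=(0,-2^{-j})$ and $r_j=4^{-j}$, and define the Lipschitz function

$$f(x)=x_2+\min\Big\{-|x_1|,\ \inf_{j\ge5}\Big(\frac{\|x-o_j\|^2}{16r_j}-r_j\Big)\Big\}.$$

It equals $x_2-|x_1|$ outside the disjoint balls $\mathbb B(o_j,4r_j)$. Away from the origin it is locally a finite minimum of smooth functions, and at the origin $f(x)=x_2-|x_1|+o(\|x\|)$. Its directional derivative is therefore concave in the direction at every point. However, all subgradients satisfy $g_2\ge\frac12$, and the horizontal segment of length $r_j$ centered at $o_j$ is a $\frac1{32}$-dip. The origin is thus a valley point, and it is the only one.

## 3 The objectives for which the Frank–Wolfe algorithm is reliable

We study the classical iteration, without a stopping test.

> **Algorithm 1** Frank–Wolfe iteration with subgradients
>
> 1. Choose $x^0\in X$.
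> 2. For $k=0,1,2,\dots$, choose $g^k\in\partial f(x^k)$, $z^k\in M_X(g^k)$ and $\tau_k\in[0,1]$, and set $x^{k+1}=x^k+\tau_k(z^k-x^k)$.

A *run* is any sequence obtained in this way. It is *diminishing* if $\tau_k\to0$ and $\sum_k\tau_k=\infty$. The FW gap $\theta_k:=\langle g^k,x^k-z^k\rangle$ is at least $\Theta(x^k)$. For upper-$C^{1,\alpha}$ functions with $\alpha\in(0,1]$, [7, Theorem 6] gives

$$\min_{j\le k}\theta_j\le\frac{f(x^0)-\min_Xf+K\sum_{j\le k}\tau_j^{1+\alpha}}{\sum_{j\le k}\tau_j}, \tag{5}$$

where $K$ depends only on $\alpha$, the Hölder constant and $D$. The next definition retains the qualitative content of (5) and imposes no rate.

▶ **Definition 5.** *Algorithm 1 is reliable for $f$ on $X$ if for every $\rho>0$ there are $\bar\tau>0$ and $T<\infty$ such that, for every run and every $k$,*

$$\max_{j\le k}\tau_j\le\bar\tau\ \text{ and }\ \sum_{j\le k}\tau_j\ge T\quad\Longrightarrow\quad\min_{j\le k}\operatorname{dist}(x^j,S)<\rho .$$

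Reliability, applied to the tails of a diminishing run, shows that the run has a stationary cluster point.

A valley-free function need not satisfy a descent inequality of the usual kind. In Example 4(b), a subgradient can overestimate the actual decrease by a fixed factor, however short the step. The next lemma shows that a uniform part of the decrease survives.

▶ **Lemma 6.** *Let $E\subset X$ be a compact set containing no stationary point and no valley point. There are an open set $U\supset E$ and constants $\beta>0$, $\bar\tau\in(0,1]$ such that*

$$f(x+\tau(z-x))\le f(x)-\beta\tau$$

*for all $x\in U\cap X$, $g\in\partial f(x)$, $z\in M_X(g)$ and $\tau\in[0,\bar\tau]$.*

**Proof.** By compactness it suffices to treat $E=\{\bar x\}$. Since $\bar x\notin S$, we have $0\notin\partial f(\bar x)$, so (3) applies. Put

$$\theta=\frac{\Theta(\bar x)}2,\qquad\varepsilon=\frac\theta D\le L,\qquad\eta=\frac{\varepsilon}{4L},\qquad\sigma=\frac{\eta\mu}2\le\frac\varepsilon8 .$$

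Choose $\delta>0$ such that $\mathbb B(\bar x,3\delta)$ lies in $V$ and contains no $(\sigma/2)$-dip, and such that $\Theta\ge\theta$ on $X\cap\mathbb B(\bar x,\delta)$. Let $U$ be the interior of $\mathbb B(\bar x,\delta)$.

For $x,g,z$ as in the statement, $\langle g,z-x\rangle\le-\theta$. Hence $\|z-x\|\ge\theta/L$, and $u=(z-x)/\|z-x\|$ satisfies $\langle g,u\rangle\le-\varepsilon$. We claim that

$$f(x+tu)\le f(x)-\sigma t\qquad\text{for }0<t<\delta .$$

Suppose that this fails for some $t$. Since $\langle g,-u\rangle\ge\varepsilon$, there are points $q\in U$ arbitrarily close to $x$, and numbers $s\in(0,\delta)$, with $f(q-su)\ge f(q)+\varepsilon s/2$. By continuity we may also require $f(q+tu)>f(q)-\sigma t$.

Now turn the direction slightly uphill, to $v=u+\eta w$. Then $\frac34\le\|v\|\le\frac54$, and (3) gives

$$f(q-sv)\ge f(q)+(\varepsilon/2-L\eta)s\ge f(q)+\sigma s,$$
$$f(q+tv)\ge f(q+tu)+\mu\eta t\ge f(q)+\sigma t .$$

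Thus $[q-sv,q+tv]$ is a $(\sigma/2)$-dip inside $\mathbb B(\bar x,3\delta)$, a contradiction. The lemma follows from the claim with $\beta=\sigma\theta/L$ and $\bar\tau=\min\{1,\delta/(2D)\}$. ◀

▶ **Theorem 7.** *Let $f$ be locally Lipschitz and let $X$ be a feasible set.*

*(a) Every diminishing run has a cluster point that is stationary or is a valley point.*

*(b) If each $\tau_k$ minimizes $\tau\mapsto f(x^k+\tau(z^k-x^k))$ on $[0,1]$, then every cluster point is stationary or is a valley point.*

*(c) If $X\setminus S$ contains no valley point, then Algorithm 1 is reliable on $X$. If, in addition, $f(S)$ has empty interior, then all cluster points of every diminishing run are stationary.*

**Proof.** (a) Otherwise Lemma 6 applies to the set of cluster points. Then $f(x^{k+1})\le f(x^k)-\beta\tau_k$ for all large $k$, although $f$ is bounded on $X$.

(b) The values $f(x^k)$ are nonincreasing. If there were a cluster point of any other kind, Lemma 6 would make them drop by at least $\beta\bar\tau$ infinitely often.

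(c) For reliability, apply Lemma 6 to $E=\{x\in X:\operatorname{dist}(x,S)\ge\rho\}$ and take $T>(\max_Xf-\min_Xf)/\beta$.

The last assertion follows by a standard argument; compare [2]. If $f(x^k)$ does not converge, there is a nondegenerate compact interval $I$, disjoint from $f(S)$, strictly between its lower and upper limits. Lemma 6, applied to $X\cap f^{-1}(I)$, shows that for large $k$ the value decreases whenever it lies in $I$. Since the increments tend to zero, the values eventually cannot cross $I$ upwards. This is a contradiction, so $f(x^k)$ converges.

Suppose that $\bar x\notin S$ is a cluster point. Choose $r>0$ with $\mathbb B(\bar x,r)\cap S=\emptyset$, and apply Lemma 6 to $X\cap\mathbb B(\bar x,r)$. By (a), the run also has a cluster point in $S$. It therefore travels infinitely often from $\mathbb B(\bar x,r/2)$ to the complement of $\mathbb B(\bar x,r)$. Each late passage lowers $f$ by at least $\beta r/(2D)$, which contradicts the convergence of $f(x^k)$. ◀

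We turn to the converse. Its difficulty is that the dips near a valley point may lie on different lines and carry unrelated subgradients, while a single convex set has to serve infinitely many of them. We select subgradients with prescribed slopes and place the corresponding extreme points near a parabola. The curvature of the parabola absorbs the offsets between the lines.

▶ **Theorem 8.** *Algorithm 1 is reliable for a locally Lipschitz function $f$ on every feasible set if and only if $f$ has no valley point.*

*More precisely, if $f$ has a valley point, there are a feasible set $X$, a nonstationary point $x^*\in\operatorname{int}X$, and a sequence of two-periodic runs on $X$ whose points tend to $x^*$ and whose positive stepsizes tend to zero. Every linear subproblem in these runs has a unique solution.*

**Proof.** Sufficiency follows from Theorem 7(c). The periodic runs in the statement contradict Definition 5 because $S$ is closed, so it remains to construct them.

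Let the valley point be $0$, and use the notation of (3) and (4). It suffices to find $X$, a point $x^*\in V\cap\operatorname{int}X$, distinct points $p_i,y_i\to x^*$, and subgradients $a_i\in\partial f(p_i)$, $b_i\in\partial f(y_i)$ such that, for large $i$,

$$M_X(a_i)=\{z_i^+\},\quad M_X(b_i)=\{z_i^-\},\quad\text{and } z_i^-,p_i,y_i,z_i^+\text{ lie on a line in this order.} \tag{6}$$

Indeed, $p_i,y_i,p_i,y_i,\dots$ is then a run. Its two stepsizes tend to zero as $i\to\infty$, because $z_i^\pm$ lie on the boundary of $X$. Moreover, $x^*\notin S$ by (3).

*Step 1: normalized slopes.* For a subgradient $g$ at a point of $V$, put

$$\hat g=\frac{g}{\langle g,w\rangle},\qquad\lambda(g)=\langle\hat g,u\rangle .$$

Then $\|\hat g\|\le N:=L/\mu$, and $g$ and $\hat g$ have the same minimizers over any set. The set $\Lambda(x):=\lambda(\partial f(x))$ is a compact interval, and the map $\Lambda$ is bounded and has closed graph on $V$.

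Fix $\gamma>0$ with $2\gamma\le\kappa$ and $6\gamma\le\varepsilon/L$. For $\xi\in[1,2]$, let $v_\xi=u+\gamma(\xi-1/\xi)w$. For each pair $(\xi,j)$, consider the compact sets

$$A^-=\{t\in[-s_j,t_j]:\ \min\Lambda(q_j+tv_\xi)\le-2\gamma\xi\},$$
$$A^+=\{t\in[-s_j,t_j]:\ \max\Lambda(q_j+tv_\xi)\ge2\gamma/\xi\}.$$

By (4) and the mean value theorem, there is a subgradient with $\langle\hat g,v_\xi\rangle\le-\varepsilon/L$ at some negative $t$, and one with $\langle\hat g,v_\xi\rangle\ge\varepsilon/L$ at some positive $t$. Since $|\langle\hat g,v_\xi\rangle-\lambda(g)|\le2\gamma$, these parameters belong to $A^-$ and $A^+$, respectively. We may therefore define

$$m(\xi,j)=\inf\{t''-t':\ t'\in A^-,\ t''\in A^+,\ t'<t''\}.$$

*Step 2: the case where $m(\xi,j)=0$ for some pair.* Choose $t_i'\in A^-$ and $t_i''\in A^+$ with $t_i'<t_i''$ and a common limit. The points $p_i=q_j+t_i'v_\xi$ and $y_i=q_j+t_i''v_\xi$ converge to some $x^*\in V$. They carry subgradients $a_i,b_i$ with

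$$\langle\hat a_i,v_\xi\rangle\le-\gamma(\xi+1/\xi)\le-2\gamma,\qquad\langle\hat b_i,v_\xi\rangle\ge\gamma(\xi+1/\xi)\ge2\gamma .$$

For small $R>0$, the set

$$X=x^*+\operatorname{co}\big(\{Rv_\xi,-Rv_\xi\}\cup\mathbb B(0,R\gamma/N)\big)$$

lies in $V$. On $\mathbb B(0,R\gamma/N)$, the linear forms $\hat a_i$ and $\hat b_i$ are at least $-R\gamma$. Hence (6) holds with $z_i^\pm=x^*\pm Rv_\xi$.

*Step 3: exact slopes in the remaining case.* Assume now that $m(\xi,j)>0$ for all pairs. Each infimum is then attained at some $t'<t''$, and the interval $(t',t'')$ meets neither $A^-$ nor $A^+$.

Let $p=q_j+t'v_\xi$ and $y=q_j+t''v_\xi$. Letting $t\downarrow t'$ and using the closed graph shows that $\Lambda(p)$ contains a number at least $-2\gamma\xi$. It also contains a number at most $-2\gamma\xi$, and it is an interval. Arguing likewise at $y$, we obtain

$$a\in\partial f(p),\quad b\in\partial f(y)\qquad\text{with}\qquad\lambda(a)=-2\gamma\xi,\quad\lambda(b)=2\gamma/\xi. \tag{7}$$

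*Step 4: the feasible set.* For $R>0$, define the parabola

$$P(\zeta)=R\big(\zeta u+\gamma(\zeta^2-1)w\big),\qquad\zeta\in\mathbb R .$$

It satisfies $P(\xi)=R\xi v_\xi$ and $P(-1/\xi)=-(R/\xi)v_\xi$. Furthermore,

$$\lambda(g)=-2\gamma\zeta\quad\Longrightarrow\quad\langle\hat g,P(\zeta')\rangle=R\gamma\big((\zeta'-\zeta)^2-\zeta^2-1\big)\quad\text{for all }\zeta'. \tag{8}$$

For $i\ge1$, let $\xi_i=1+1/i$ and $\Delta_i=1/((i+1)(i+2))$. Let $\Xi$ consist of all the numbers $\xi_i$ and $-1/\xi_i$, and call $i$ the index of these two elements. An element of index $i$ is at distance at least $\Delta_i$ from every other element of $\Xi$. Choose $j(i)\ge i$ such that

$$N\|q_{j(i)}\|\le R\gamma\Delta_i^2/4 .$$

For $\zeta\in\Xi$ of index $i$, put $z(\zeta)=q_{j(i)}+P(\zeta)$. Let $X$ be the closed convex hull of these points and of $\mathbb B(0,R\gamma/(4N))$. For small $R$ it lies in $V$, and $x^*=0$ is an interior point.

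Let $\zeta\in\Xi$ have index $i$, and suppose that $\lambda(g)=-2\gamma\zeta$. If $\zeta'\in\Xi\setminus\{\zeta\}$ has index $i'$, then $|\zeta'-\zeta|\ge\max\{\Delta_i,\Delta_{i'}\}$, and (8) gives

$$\langle\hat g,z(\zeta')-z(\zeta)\rangle\ge R\gamma\Big((\zeta'-\zeta)^2-\frac{\Delta_i^2+\Delta_{i'}^2}4\Big)\ge\frac{R\gamma\Delta_i^2}2 .$$

For $x\in\mathbb B(0,R\gamma/(4N))$, it gives

$$\langle\hat g,x-z(\zeta)\rangle\ge R\gamma\big(\zeta^2+1-\tfrac14-\tfrac14\big)\ge\frac{R\gamma}2 .$$

These positive margins are uniform over all generators of $X$ other than $z(\zeta)$. Therefore $M_X(g)=\{z(\zeta)\}$.

Finally, take $p_i,y_i,a_i,b_i$ from (7) for the pair $(\xi_i,j(i))$. Then $p_i,y_i\to0$, and (6) holds for large $i$ with $z_i^+=z(\xi_i)$ and $z_i^-=z(-1/\xi_i)$, on the line $q_{j(i)}+\mathbb Rv_{\xi_i}$. ◀

The uniformity in Definition 5 is needed for this equivalence. The function in Example 4(c) has a valley point, yet each of its diminishing runs has a stationary cluster point; see Appendix A.2. The next two sections show that this distinction disappears when smooth perturbations are allowed, or when $f$ is piecewise smooth.

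## 4 Maximality of the upper-$C^1$ class

A nonsmooth term is usually combined with a smooth one, as when a regularizer is added to a loss. The next theorem identifies the nonsmooth terms that are safe for every such combination.

▶ **Theorem 9.** *For a locally Lipschitz function $f$, the following are equivalent.*

*(a) $f$ is upper-$C^1$.*

*(b) Algorithm 1 is reliable for every tilt of $f$ on every feasible set.*

*(c) For every $h\in C^1(\mathbb R^n)$ and every feasible set, every diminishing run for $f+h$ has a stationary cluster point.*

*If (a) fails, the counterexample to (c) can be chosen to converge to a nonstationary interior point.*

**Proof.** Proposition 3 and Theorem 8 give the equivalence of (a) and (b). If (a) holds, then $f+h$ is upper-$C^1$, and (c) follows from Proposition 3 and Theorem 7(a).

Suppose that (a) fails. Tilts can be absorbed into $h$, so by Proposition 3 we may assume that $0$ is a valley point of $f$. Apply the mean value theorem to (4) with $v=u$, and pass to a subsequence. This gives points $p_j,y_j\to0$, with $y_j-p_j$ a positive multiple of $u$, and subgradients such that

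$$\partial f(p_j)\ni a_j\to a,\qquad\partial f(y_j)\ni b_j\to b,\qquad\langle a,u\rangle<0<\langle b,u\rangle .$$

We shall join the cycles $p_j\to y_j\to p_j$ into a single run.

*Step 1: the direction of approach.* For each $j$, either $\langle p_j,u\rangle<0$ or $\langle y_j,u\rangle>0$. The exchange $(p_j,y_j,a_j,b_j,u)\mapsto(y_j,p_j,b_j,a_j,-u)$ swaps these cases. Passing to a subsequence, we may thus assume that the first always holds and that $-p_j/\|p_j\|\to e$. In particular, $\langle e,u\rangle\ge0$.

After further extraction, $\|p_{j+1}\|/\|p_j\|\to0$, so the direction of $p_{j+1}-p_j$ tends to $e$. We may also assume that the nonzero points among all the $p_j,y_j$ are pairwise distinct. Whenever $y_j=0$, we take $b_j=b$, which belongs to $\partial f(0)$.

Tilt $f$ once more by a large vector orthogonal to $u$, keeping the same names for the shifted subgradients. If $e\ne u$, take this vector to be a positive multiple of $\langle e,u\rangle u-e$, which is nonzero. In either case we obtain

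$$\langle a,u\rangle<0<\langle b,u\rangle,\qquad\langle a,e\rangle<0,\qquad0\notin\partial f(0). \tag{9}$$

*Step 2: the perturbation.* Enumerate the nonzero points among the $p_j,y_j$ as $\pi_1,\pi_2,\dots$. Put $d_l=a-a_j$ if $\pi_l=p_j$, and $d_l=b-b_j$ if $\pi_l=y_j$. Then $\pi_l\to0$ and $d_l\to0$.

Choose disjoint balls $\mathbb B(\pi_l,r_l)$ with $0<r_l\le\|\pi_l\|/2$. Let $\chi$ be a smooth function supported in the unit ball and equal to $1$ near $0$. Define

$$h(x)=\sum_l\chi\Big(\frac{x-\pi_l}{r_l}\Big)\langle d_l,x-\pi_l\rangle .$$

The terms have disjoint supports and $C^1$ norms $O(\|d_l\|)$, so the series converges in the $C^1$ norm. We have $\nabla h(\pi_l)=d_l$ and $\nabla h(0)=0$. Consequently,

$$a\in\partial(f+h)(p_j),\qquad b\in\partial(f+h)(y_j),\qquad0\notin\partial(f+h)(0).$$

*Step 3: the feasible set and the run.* Fix $R>0$ with $\mathbb B(0,R)\subset\mathfrak O$, and let

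$$X=\{z\in\mathbb B(0,R):\ \langle a,z\rangle\ge-\omega_a,\ \langle b,z\rangle\ge-\omega_b\}.$$

Choose $0<\omega_b<R\langle b,u\rangle$. The ray from $0$ in direction $-u$ then meets the hyperplane $\langle b,z\rangle=-\omega_b$ at a point where the other two constraints are strict. By (9), for small $\omega_a>0$ the rays in directions $u$ and $e$ meet the hyperplane $\langle a,z\rangle=-\omega_a$ at points where the other two constraints are strict.

These intersections are transversal, so they persist under small changes of the rays. For large $j$, the rays from $p_j$ through $y_j$ and through $p_{j+1}$ therefore meet $M_X(a)$, and the ray from $y_j$ through $p_j$ meets $M_X(b)$. The meeting points stay away from $0$. Thus

$$p_j\to y_j,\qquad y_j\to p_j,\qquad p_j\to p_{j+1}$$

are steps of Algorithm 1 for $f+h$, with positive stepsizes tending to zero as $j\to\infty$.

Starting from a large $j$, repeat the first two steps until their stepsizes sum to at least $1$. Then move to $p_{j+1}$ and continue in the same way. This diminishing run converges to $0\in\operatorname{int}X$, which is not stationary. ◀

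▶ **Remark 10** (The Hölder exponent is necessary too). For a constant stepsize $\tau$, estimate (5) gives $\inf_k\theta_k\le K\tau^\alpha$, with $K$ unaffected by tilts. Conversely, suppose that this bound holds, with one constant $K$, for all constant-stepsize runs of all tilts of $f$ on all segments in a ball $\mathbb B(\bar x,2R)\subset\mathfrak O$.

Take $x\ne y$ in $\mathbb B(\bar x,R/2)$, with $a\in\partial f(x)$ and $b\in\partial f(y)$. Write $y-x=ru$ with $r>0$ and $\|u\|=1$, and suppose that $J:=\langle b-a,u\rangle>0$. Tilt so that $\langle b,u\rangle=-\langle a,u\rangle=J/2$. On $X=\frac12(x+y)+[-R,R]u$, the sequence $x,y,x,y,\dots$ is a run with $\tau=r/(R+r/2)$ and $\theta_k\ge JR/2$. It follows that

$$\langle b-a,y-x\rangle\le2KR^{-1-\alpha}\|y-x\|^{1+\alpha}.$$

By [6], the local validity of such an inequality characterizes upper-$C^{1,\alpha}$ functions among locally Lipschitz ones. Hence $f$ is upper-$C^{1,\alpha}$ near $\bar x$.

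## 5 Piecewise smooth objectives and feasible sets of prescribed shape

A continuous function $f$ is *piecewise smooth* if, near each point, there are finitely many $C^1$ functions $F_i$ such that $f(x)\in\{F_i(x)\}_i$ for every $x$. Such functions are locally Lipschitz [17, Chapter 4]. They include all finite compositions of $C^1$ maps with maxima, minima and absolute values.

For this class, failure takes a much stronger form. A *trap* in $X$ is a compact convex set $W\subset X\setminus S$ that contains $M_X(g)$ for all $x\in X$ and $g\in\partial_Bf(x)$. If $W$ is a trap and the oracle returns limits of gradients, then convexity gives

$$\operatorname{dist}(x^{k+1},W)\le(1-\tau_k)\operatorname{dist}(x^k,W). \tag{10}$$

So whenever $\sum_k\tau_k=\infty$, no cluster point is stationary, whatever the starting point and the solutions of the linear subproblems. A run started in $W$ stays there under every stepsize rule, including exact line search. The same holds for any variant whose iterates are convex combinations of $x^0$ and the points $z^k$.

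Traps arise from the following local structure.

▶ **Definition 11.** *A point $x^*$ is a crease of $f$ with slopes $a\ne b$ if, for every $\varepsilon>0$, all $x$ sufficiently close to $x^*$ and all $g\in\partial_Bf(x)$ satisfy one of the alternatives*

$$\|g-a\|\le\varepsilon\quad\text{and}\quad\langle b-a,x-x^*\rangle\le\varepsilon\|x-x^*\|,$$
$$\|g-b\|\le\varepsilon\quad\text{and}\quad\langle b-a,x-x^*\rangle\ge-\varepsilon\|x-x^*\|.$$

The model case is $\max\{\langle a,x\rangle,\langle b,x\rangle\}$ at the origin. Tilting by $c$ preserves a crease and adds $c$ to both slopes.

▶ **Lemma 12.** *A piecewise smooth function with a valley point has a crease with linearly independent slopes.*

The proof is in Appendix A.1. By a *copy* of a set $C$ we mean a set $x+\rho C$ with $\rho>0$.

▶ **Lemma 13.** *Let $x^*$ be a crease with slopes $a,b$, and let $C$ be compact and convex with $M_C(a)=\{z_a\}$ and $M_C(b)=\{z_b\}$. Suppose that $m=\frac12(z_a+z_b)$ belongs to no $M_C(g)$ with $g\in[a,b]$. Then $X=x^*+\rho(C-m)$ contains a trap for all small $\rho>0$.*

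**Proof.** After translations, $x^*=m=0$ and $z_a=v=-z_b$. The hypotheses give $v\ne0$ and $\langle a,v\rangle<0<\langle b,v\rangle$. For $\eta>0$, define the compact convex set

$$W_\eta=\{y\in C:\operatorname{dist}(y,[-v,v])\le\eta\}.$$

We claim that, for some $\eta>0$ and all small $\rho$, the set $\rho W_\eta$ contains no stationary point of $f$ on $\rho C$. Otherwise there are $\rho_l\downarrow0$, points $y_l\to tv$ with $|t|\le1$, and subgradients $g_l\in\partial f(\rho_ly_l)$ converging to some $g$, such that $y_l\in M_C(g_l)$. In the limit, $tv\in M_C(g)$.

Definition 11 and the identity $\partial f=\operatorname{co}\partial_Bf$ give $g\in[a,b]$, so $t\ne0$. If $t>0$, then $\langle b-a,y_l\rangle/\|y_l\|$ has a positive limit. For small $\varepsilon$ and large $l$, only the second alternative of Definition 11 can hold at $\rho_ly_l$. Hence $g=b$ and $tv=z_b=-v$, which is absurd. The case $t<0$ is symmetric, and the claim is proved.

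Fix this $\eta$. For small $\rho$, all elements of $\partial_Bf$ on $\rho C$ are so close to $a$ or $b$ that their minimizers over $C$ lie within $\eta$ of $v$ or $-v$. Thus $\rho W_\eta$ is a trap. ◀

▶ **Theorem 14.** *Let $f$ be piecewise smooth. If $f$ has a valley point, then some Euclidean ball $X\subset\mathfrak O$ contains a trap.*

*Consequently, fix any stepsizes with $\tau_k\to0$ and $\sum_k\tau_k=\infty$, such as $\tau_k=2/(k+2)$. Every run with these stepsizes, on every feasible set, has a stationary cluster point if and only if $f$ has no valley point.*

**Proof.** Take the crease of Lemma 12 and let $C$ be the unit ball. The points $z_a=-a/\|a\|$ and $z_b=-b/\|b\|$ are distinct, so their midpoint is interior to $C$. Since $0\notin[a,b]$, Lemma 13 applies. The equivalence follows from (10) and Theorem 7(a). ◀

Not every shape can replace the ball, because the geometry of $X$ may neutralize a valley. The proof of the next result uses the differential inclusion method of [2].

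▶ **Proposition 15.** *Let $f=h+\varphi$, with $h\in C^1(\mathbb R^n)$ and $\varphi:\mathbb R^n\to\mathbb R$ convex. Suppose that*

$$Z(x):=\bigcup_{g\in\partial f(x)}M_X(g)$$

*is convex for every $x\in X$. Then Algorithm 1 is reliable for $f$ on $X$.*

**Proof.** Otherwise there are $\rho>0$ and finite portions of runs that stay at distance at least $\rho$ from $S$, whose largest stepsizes tend to $0$ and whose stepsize sums tend to $\infty$. Interpolate each one linearly, giving step $k$ the duration $\tau_k$. The resulting curves have velocities $z^k-x^k$, so they are $D$-Lipschitz. A subsequence converges locally uniformly to a Lipschitz curve

$$x:[0,\infty)\to E:=\{y\in X:\operatorname{dist}(y,S)\ge\rho\}.$$

Fix $t>0$ at which both $x$ and $f\circ x$ are differentiable, and let $\varepsilon>0$. The map $Z$ has closed graph and takes values in $X$, so it is upper semicontinuous. For small $s>0$, the velocities of the late interpolants on $[t,t+s]$ therefore lie in

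$$Z(x(t))-x(t)+\mathbb B(0,\varepsilon).$$

This set is closed and convex, so it also contains $(x(t+s)-x(t))/s$. Letting $s\downarrow0$ and then $\varepsilon\downarrow0$, we find $g\in\partial f(x(t))$ with $x(t)+\dot x(t)\in M_X(g)$.

The structure of $f$ gives

$$f(x(t+s))-f(x(t))\ge\langle g,x(t+s)-x(t)\rangle+o(|s|)$$

for both signs of $s$. Hence

$$(f\circ x)'(t)=\langle g,\dot x(t)\rangle\le-\Theta(x(t))\le-\min_E\Theta<0 .$$

This holds for almost every $t$, which contradicts the boundedness of $f$ on $X$. ◀

Extending a term used for polytopes, we call a nonempty compact convex set $C$ a *prismatoid with axis* $\nu\ne0$ if $\langle\nu,\cdot\rangle$ takes at most two values on its extreme points. Simplices, boxes, $\ell_1$ balls and $0/1$ polytopes are prismatoids. A convex body in $\mathbb R^n$ whose extreme points form a connected set is not one. This covers strictly convex bodies and nuclear norm balls.

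▶ **Theorem 16.** *Let $C\subset\mathbb R^n$ be nonempty, compact and convex.*

*(a) Suppose that $C$ is not a prismatoid. If $f$ is piecewise smooth and not upper-$C^1$, then some copy of $C$ contains a trap for some tilt of $f$.*

*(b) Suppose that $C$ is a prismatoid with axis $\nu$. Then Algorithm 1 is reliable on every copy of $C$ for every function $h+\phi(\langle\nu,\cdot\rangle)$, with $h\in C^1(\mathbb R^n)$ and $\phi:\mathbb R\to\mathbb R$ convex.*

*Hence reliability for all tilts on all copies of $C$ characterizes the upper-$C^1$ functions among the piecewise smooth functions on $\mathbb R^n$ if and only if $C$ is not a prismatoid.*

**Proof.** (a) By Proposition 3 and Lemma 12, some tilt of $f$ has a crease, and therefore so does $f$. Let its slopes be $a,b$. Put $\nu=b-a$, and call $\langle\nu,z\rangle$ the height of $z$.

Since $C$ is not a prismatoid, some extreme point has height strictly between the minimal and maximal heights in $C$. Exposed points are dense among extreme points [16, Theorem 18.6]. So there is $c_0$ such that $M_C(c_0)$ is a single point of intermediate height. Fix $t>0$ so large that the following holds for $c=c_0$:

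$$\langle\nu,z'\rangle>\langle\nu,z\rangle>\langle\nu,z''\rangle\quad\text{for all }z'\in M_C(c-t\nu),\ z\in M_C(c),\ z''\in M_C(c+t\nu). \tag{11}$$

By upper semicontinuity, (11) holds for all $c$ near $c_0$. The support function of $C$ is differentiable almost everywhere [16, Theorem 25.5], so $M_C$ is almost everywhere a singleton. We can thus choose $c$ satisfying (11) with $M_C(c-t\nu)=\{z_a\}$ and $M_C(c+t\nu)=\{z_b\}$.

Suppose that the midpoint of $z_a$ and $z_b$ belongs to $M_C(c+s\nu)$ for some $s$. Then both points belong to it, so $s\ne0$ by (11). Take $z\in M_C(c)$. Adding the optimality inequalities gives

$$s\langle\nu,z_a-z\rangle\le0\qquad\text{and}\qquad s\langle\nu,z_b-z\rangle\le0 .$$

This contradicts (11) for either sign of $s$.

Now set $a'=(c-t\nu)/(2t)$ and $b'=(c+t\nu)/(2t)$. Since $b'-a'=\nu$, the tilt $f+\langle a'-a,\cdot\rangle$ has a crease with slopes $a',b'$. We have verified the hypotheses of Lemma 13 for these slopes.

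(b) A copy $X$ of $C$ is a prismatoid with the same axis. Each $\partial f(x)$ has the form $\{c+t\nu:t\in I\}$ for an interval $I$. If $\langle\nu,\cdot\rangle$ is constant on $X$, then $Z(x)=M_X(c)$ is convex.

Otherwise $X=\operatorname{co}(X_0\cup X_1)$, where $X_0$ and $X_1$ are its lowest and highest faces. There is then a threshold $t^*$ such that

$$M_X(c+t\nu)=\begin{cases}M_{X_1}(c),&t<t^*,\\ \operatorname{co}\big(M_{X_0}(c)\cup M_{X_1}(c)\big),&t=t^*,\\ M_{X_0}(c),&t>t^*.\end{cases}$$

The union over $t\in I$ is one of these three convex sets, so Proposition 15 applies.

The final assertion follows from (a), Theorem 9, and (b) applied to the tilts of $|\langle\nu,\cdot\rangle|$, which is piecewise smooth and not upper-$C^1$. ◀

Some common feasible sets tolerate kinks in many directions at once.

▶ **Corollary 17.** *Let $X$ be a Cartesian product of standard simplices and compact intervals. Then Algorithm 1 is reliable on $X$ for every $f(x)=h(x)+\sum_i\phi_i(x_i)$, with $h\in C^1(\mathbb R^n)$ and each $\phi_i:\mathbb R\to\mathbb R$ convex.*

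**Proof.** The set $\partial f(x)$ is a box $\prod_i[l_i,u_i]$, so $Z(x)$ is the product of the corresponding sets for the factors of $X$. For an interval, that set is an endpoint or the whole interval.

For a simplex, let $t$ be the smallest $u_i$ among its coordinates, and let $I$ be the set of its coordinates with $l_i\le t$. A vertex that is optimal for some cost in the box has its index in $I$. Conversely, the cost $g_i=\max\{l_i,t\}$ belongs to the box, and its minimizers form the whole face spanned by the vertices indexed by $I$. Thus $Z(x)$ is convex, and Proposition 15 applies. ◀

Theorem 16(b) and Corollary 17 give sufficient conditions only. We do not determine all the objectives tolerated by a given prismatoid.

## A Appendix

### A.1 Proof of Lemma 12

Let $0$ be a valley point, with the notation of (3) and (4). A piece $F_i$ is *active* at $x$ if $F_i(x)=f(x)$. We use two facts from [17, Propositions 4.1.1 and 4.3.1]. First, $\partial f(x)$ lies in the convex hull of the gradients of the active pieces. Second, near $0$ the pieces can be chosen so that all are active at $0$ and satisfy $\nabla F_i(0)\in\partial f(0)$. In particular, these gradients are nonzero.

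Choose $v$ with $\|v-u\|\le\kappa$ that is orthogonal to none of them. Call a piece *falling* or *rising* according to the sign of $\langle\nabla F_i(0),v\rangle$. Use coordinates $(y,t)$ for the point $y+tv$, where $y\perp v$.

Choose an open cylinder $Y\times(-r,r)\subset V$ around $0$ on which the $t$-derivatives of the pieces keep their signs and stay away from zero. By the implicit function theorem, we may take $Y$ so small that any falling piece and any rising piece agree, within the cylinder, exactly on the graph of a $C^1$ function $Y\to(-r,r)$.

By (4) and continuity, there are $t'<t''<t'''$ in $(-r,r)$ and an open ball $Y'\subset Y$ such that

$$f(y,t')>f(y,t'')\quad\text{and}\quad f(y,t''')>f(y,t'')\qquad\text{for all }y\in Y'. \tag{12}$$

After shrinking $Y'$ finitely many times, any two of the graphs either coincide or are disjoint over $Y'$. They cut $Y'\times(-r,r)$ into finitely many ordered, connected, open slabs.

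Within a slab, the set where a falling piece is active and the set where a rising piece is active are relatively closed and disjoint, and they cover the slab. One of them is therefore empty. So $f$ is either strictly decreasing in $t$ throughout the slab or strictly increasing throughout it. By (12), some decreasing slab lies below an increasing one. Hence one of the graphs, say $\Gamma$, has a decreasing slab immediately below it and an increasing slab immediately above it. Since the slopes on both sides stay away from zero, $f$ is not differentiable at any point of $\Gamma$.

Choose $x^*\in\Gamma$ with as few active pieces as possible. Only these pieces can be active near $x^*$, and by minimality all of them are active along $\Gamma$ near $x^*$. The difference of any two of their gradients at $x^*$ is thus normal to $\Gamma$. If this difference is nonzero, it is not orthogonal to $v$, so the two pieces differ at all nearby points off $\Gamma$.

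We now repeat the connectedness argument on each side of $\Gamma$. All pieces active just below $\Gamma$ near $x^*$ have the same gradient $a$ at $x^*$, and all pieces active just above have the same gradient $b$. Moreover, $\langle a,v\rangle<0<\langle b,v\rangle$, so $b-a$ is an upward normal to $\Gamma$ at $x^*$.

It follows that gradients of $f$ tend to $a$ as $x\to x^*$ from below $\Gamma$, and to $b$ from above. Since $\Gamma$ is a $C^1$ graph containing no point of differentiability, $x^*$ is a crease with slopes $a,b$.

Finally, $a,b\in\partial f(x^*)$, so both have positive inner product with $w$ by (3). Their inner products with $v$ have opposite signs. They are therefore linearly independent. ◀

### A.2 Diminishing runs in Example 4(c)

We show that every diminishing run, on any feasible set, has a stationary cluster point. By Theorem 7(a), we may assume that the origin is a cluster point. Put

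$$f_0(x)=x_2-|x_1|=\min_{|s|\le1}(sx_1+x_2),\qquad B_j=\mathbb B(o_j,4r_j),\qquad c_j=-2^{-j}+8r_j .$$

For $j\ge5$ the numbers $c_j$ are negative and increasing. For $i>j$ we have $f_0\ge-2^{-i}-8r_i>c_j$ on $B_i$.

The gradients of active pieces of $f$ are $(\pm1,1)$ or lie within $\frac12$ of $(0,1)$. Hence every Clarke subgradient of $f$ is a positive multiple of some $(s,1)$ with $|s|\le1$. A FW step does not increase the linear form that generates it. A step from $B_j$ therefore lands in $\{f_0\le c_j\}$.

At a point outside all the $B_j$, including the origin, every subgradient of $f$ is a positive multiple of a subgradient of $f_0$. A step from such a point is also a FW step for the concave function $f_0$, and it does not increase $f_0$.

Together, these facts show that no run leaves a set $\{f_0\le c_j\}$. These closed sets exclude the origin, so our run never visits any $B_j$. It is thus a diminishing run for $f_0$. By Theorem 7(a), it has a cluster point $\hat x$ that is stationary for $f_0$.

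The point $\hat x$ lies in the interior of no $B_j$. Moving horizontally from $\hat x$ away from the vertical axis, in both directions if $\hat x_1=0$, we immediately reach points near which $f=f_0$. Hence $\partial f_0(\hat x)\subset\partial f(\hat x)$, and $\hat x$ is stationary for $f$. ◀
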